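\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\title{A Short Proof of Consistency for $L_0$ Selection of Ultrahigh-Dimensional Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\X}{{\bf X}}
\newcommand{\W}{{\bf W}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\D}{{\bm\Delta}}
\newcommand{\KL}{{\rm KL}}

\begin{document}
\maketitle

\begin{abstract}
The SHL0 method of Zhang (2024) selects the main effects and interactions of a generalized linear model with $p\gg n$ by maximizing an $L_0$-penalized likelihood under strong hierarchy. Its main theorem asserts that global and local solutions are consistent and have the oracle properties. We give an elementary proof, with the regularity conditions made explicit. Every fit is compared with one vector, the Newton step from the true parameter. A single inequality then handles underfitting, local solutions, and asymptotic normality. No functional central limit theorem or $\chi^2$ approximation is used. For global solutions, the proof covers both recommended penalty levels, $(4+\epsilon)\log p$ and $\log p\log\log n$. For local solutions it covers the second, and an example shows that the assertion is false for the first.
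\end{abstract}

\section{Introduction}
\label{sec:intro}

With $p$ variables there are about $p^2/2$ possible interactions, so a consistency proof for interaction selection must control a very large family of likelihood ratios at once. Let $y_1,\dots,y_n$ be independent with densities or mass functions
$$
f(y_i)=\exp\{[y_i\theta_i-b(\theta_i)]/\phi+c(y_i,\phi)\},\qquad \theta_i\in\mathbb{R},
$$
and consider the generalized linear model (GLM) with the canonical link,
$$
{\bm\theta}=\X\bb=\beta_0{\bm 1}+\sum_{j=1}^p{\bm x}_j\beta_j+\sum_{j<k}{\bm x}_j\circ{\bm x}_k\,\beta_{jk},
$$
where the design is nonrandom and $\circ$ is the entrywise product. The true parameters are $\bb^*$ and $\phi^*$, and $\bb^*$ is sparse. The strong hierarchical (SH) restriction admits ${\bm x}_j\circ{\bm x}_k$ only together with ${\bm x}_j$ and ${\bm x}_k$.

The \textsf{SHL0} method~\cite{shl0} screens the variables and then maximizes the loglikelihood minus $\kappa/2$ per selected effect by a local search. Its main result is that, for $\kappa=(4+\epsilon)\log p$ or $\kappa=\log p\log\log n$, the global solution~\cite[Theorem 9]{shl0} and any local solution~\cite[Theorem 11]{shl0} select the true model with probability tending to one and have the oracle properties.

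We prove three of these four assertions by one argument, for the growth rates, signal strengths, and candidate model sizes of~\cite{shl0}. The fourth, on local solutions with $\kappa=(4+\epsilon)\log p$, is false as stated. We give a counterexample, and prove the assertion with $4+\epsilon$ replaced by a sufficiently large constant. Some regularity conditions are left unspecified in~\cite{shl0}, and we point out each one that we supply. No result of~\cite{shl0} is used.

Section~\ref{sec:related} discusses earlier proofs. Section~\ref{sec:method} recalls the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Related Work}
\label{sec:related}

The proof in~\cite{shl0} passes through a functional central limit theorem, a Gaussian random field indexed by the models, the Berry--Esseen theorem, and $\chi^2$ tail bounds. It treats overfitted models, underfitted models, and local solutions separately. It also substitutes $\chi^2$ tails for probabilities of order $p^{-2}$ and smaller, which weak convergence does not justify. Earlier consistency proofs for information criteria in GLMs are due to Chen and Chen~\cite{chen}, Foygel and Drton~\cite{foygel}, and Fan and Tang~\cite{fantang}. They concern global optimizers, and the first two take the model size to be bounded. Global $L_0$ solutions in linear regression are studied in~\cite{zhangzhang}.

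The closest work on local solutions is the analysis of forward-backward greedy algorithms by Tong Zhang~\cite{foba}, Jalali, Johnson, and Ravikumar~\cite{jalali}, and Liu, Fujimaki, and Ye~\cite{liu}. We take from it the principle that a failed addition bounds a gradient from above and a failed deletion bounds a coefficient from below. In~\cite{jalali} the fit is compared with $\bb^*$, which multiplies the required threshold by the size of the true model. In~\cite{liu} it is compared with the best sparse fit, and the threshold is expressed through the gradient at that fit, a nonlinear function of the data. We compare instead with the classical linear approximation of the maximum likelihood estimator (MLE)~\cite[Chapter 5]{vaart}. This loses no factor, and the gradient is controlled by linear forms in the response.

Three further devices are borrowed. Markov's inequality for likelihood ratios on a grid is familiar from minimum description length theory~\cite{barron}. SH models are counted as in Chipman~\cite{chipman}. Bounding the number of large marginal statistics by an eigenvalue follows Fan and Song~\cite{fansong}.

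\section{Method}
\label{sec:method}

An {\it effect} $e$ is an index $j$ or a pair $(j,k)$, and ${\bm x}_e$ is its column in $\X$. The pair $(j,k)$ is a {\it child} of its {\it parents} $j$ and $k$. A {\it model} $\alpha$ is a set of effects, and it is SH if it contains the parents of its members. The intercept is fitted in every model and is not counted in $|\alpha|$. We write $\X_\alpha$ for the design matrix of $\alpha$.

Let $\alpha^*$ be the smallest SH model supporting $\bb^*$, and let $s=|\alpha^*|$. A variable $j$ is {\it active} if $j\in\alpha^*$. As in~\cite{shl0}, the candidate models, including any returned by the method, belong to $\Omega=\{\alpha:|\alpha|\le K\}$, where $\max(s,2)\le K=o(n)$.

\subsection{Screening and Penalization}

Screening starts from a base model $\alpha_0$, empty by default. For an effect $e$, let $T_e$ be either the deviance reduction (\textsf{ALRSIS}) or the score statistic (\textsf{ASSIS}) for adding $e$ alone to $\alpha_0$. A variable $j\notin\alpha_0$ is ranked by the largest of $T_j$ and the $T_{(j,k)}$ with $k\notin\alpha_0$. The set $\mathcal A$ consists of the variables of $\alpha_0$ and the $\lfloor n/\log n\rfloor$ top-ranked ones.

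Put $Q(\bb)={\bm y}^\top\X\bb-{\bm 1}^\top b(\X\bb)$, so that the loglikelihood is $\ell(\bb;\phi)=Q(\bb)/\phi+\sum_ic(y_i,\phi)$. Let $\hat\bb_\alpha$ and $\hat\phi_\alpha$ be the MLEs under $\alpha$, and $\hat\ell_\alpha$ the maximized value. With tuning parameter $\lambda=\kappa/n$, the \textsf{SHL0} penalty of $\bb$ is $\kappa/2$ times the size of the smallest SH model supporting $\bb$. The penalization stage therefore maximizes
$$
L(\alpha)=\hat\ell_\alpha-\kappa|\alpha|/2
$$
over the SH models in $\Omega$ built from $\mathcal A$. A maximizer is a {\it global solution}.

\subsection{Computation}

A {\it move} adds an effect built from $\mathcal A$ together with its missing parents, or deletes an effect together with its children. Moves are not limited by $K$. An SH model in $\Omega$ built from $\mathcal A$ is a {\it local solution} if no move increases $L$. Algorithm~1 of~\cite{shl0} makes improving moves from a chosen initial model until none remains. It then repeats both stages with its output as the base model.

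\section{Theoretical Properties}
\label{sec:theory}

Positive constants $c$ and $C$ may change from line to line. They and all $o(1)$ terms are uniform over models, and ``w.h.p.''\ means with probability tending to one. For $\alpha\in\Omega$, we always write
$$
\tilde\alpha=\alpha\cup\alpha^*,\qquad r=|\alpha\setminus\alpha^*|,\qquad m=|\alpha^*\setminus\alpha|.
$$
Let ${\bm\theta}^*=\X\bb^*$, ${\bm\xi}={\bm y}-b'({\bm\theta}^*)$, $w_i=b''(\theta_i^*)$, $\W={\rm diag}(w_i)$, and $\|{\bm u}\|_W^2={\bm u}^\top\W{\bm u}$. Let $\KL(\bb)={\rm E}[Q(\bb^*)-Q(\bb)]$, with minimum $\KL_\alpha$ under $\alpha$. The signal strength of~\cite{shl0} is
$$
\delta_n=\inf\left\{\frac{\KL_{\alpha_1}-\KL_{\alpha_2}}{n|(\alpha_2\cap\alpha^*)\setminus\alpha_1|}:\ \alpha_1,\alpha_2\in\Omega,\ \alpha_1\cap\alpha^*\subsetneq\alpha_2\cap\alpha^*\right\}.
$$
We assume the following throughout.
\begin{itemize}
\item[(C1)] $s=o(n/\log n)$ and $\delta_n\ge cn^{-v}$, where either (a) $p\asymp n^d$ with $d>1$ and $v<1/2$, or (b) $\log p\asymp n^d$ with $0<d<1/4$ and $v<1/4-d$. Without loss of generality, $v>0$.
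\item[(C2)] For all $\alpha\in\Omega$ and all $\bb$ supported on $\tilde\alpha$, the eigenvalues of $n^{-1}\X_{\tilde\alpha}^\top{\rm diag}[b''(\X\bb)]\X_{\tilde\alpha}$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.
\item[(C3)] The moments ${\rm E}|x_{ie}\xi_i|^3$ are uniformly bounded. If the response is not normal, the $\theta_i^*$ are uniformly bounded.
\item[(C4)] The dispersion ranges over a compact interval $\Phi\subset(0,\infty)$ containing $\phi^*$. The function $F_n(\phi)=[\ell(\bb^*;\phi)-\ell(\bb^*;\phi^*)]/n$ has Lipschitz constant $O_p(1)$, and outside any neighborhood of $\phi^*$ it is w.h.p.\ below a negative constant.
\end{itemize}

Conditions (C1), (C2), and the moment bound are the hypotheses of~\cite{shl0}, read uniformly over $\Omega$. The bound on $\theta_i^*$ and (C4) are ours. They take the place of the unspecified conditions under which~\cite{shl0} expands the likelihood and takes the estimates of $\phi$ to be consistent. Condition (C4) is empty for a known dispersion, where $\Phi=\{\phi^*\}$, and it holds for the normal family by the law of large numbers. Corollary~\ref{cor:ext} relaxes (C2) and the compactness of $\Phi$.

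We record the consequences that will be used. By (C3), $w_i\asymp1$ and the entries of $\X$ are bounded. By (C2), for $\bb$ and $\D$ supported on $\tilde\alpha$, we have $\|\X\D\|^2\asymp n\|\D\|^2$ and
\begin{equation}
\label{eq:curv}
\frac{c_1}{2}n\|\D\|^2\le Q(\bb)+\nabla Q(\bb)^\top\D-Q(\bb+\D)\le\frac{c_2}{2}n\|\D\|^2.
\end{equation}
Optimizing over $\D$ gives, for $\bb$ supported on $\alpha'\subseteq\tilde\alpha$,
\begin{equation}
\label{eq:gain}
\frac{\|\nabla_{\alpha'}Q(\bb)\|^2}{2nc_2}\le Q(\hat\bb_{\alpha'})-Q(\bb)\le\frac{\|\nabla_{\alpha'}Q(\bb)\|^2}{2nc_1}.
\end{equation}
The same bounds hold for $-\KL$ and its maximizers, as the Hessian is the same.

Call $e\in\alpha^*$ a {\it leaf} if it has no child in $\alpha^*$. Since $n\delta_n\le\KL_{\alpha^*\setminus\{e\}}\le c_2n\beta_e^{*2}/2$,
\begin{equation}
\label{eq:leaf}
\beta_e^{*2}\ge cn^{-v}\quad\mbox{for every leaf }e.
\end{equation}
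There are at least $s/3$ leaves. If the $\theta_i^*$ are bounded, then $\|\bb^*\|=O(1)$, and hence $s=O(n^v)$. For a normal response, any $s=o(n/\log n)$ is allowed. Put
$$
N=(s+\log n)\log n=o(n).
$$
The first lemma is a Chernoff bound.

\begin{lem}
\label{lem:tail}
Let $\alpha\in\Omega$ have $r\le s+\log n$, and let $V$ be the column space of $\X_{\tilde\alpha}$. If ${\bm u}\in V$ and $\|{\bm u}\|^2=O(N+\log p)$, then $b''(\theta_i^*+u_i)=[1+o(1)]w_i$ uniformly in $i$. For nonrandom ${\bm a}\in V$ and $0<t=O(N+\log p)$,
$$
\Pr\{{\bm a}^\top{\bm\xi}>\sqrt{2\phi^*t}\,\|{\bm a}\|_W\}\le\exp\{-[1-o(1)]t\}.
$$
\end{lem}

Let ${\bf J}=\X_{\alpha^*}^\top\W\X_{\alpha^*}$. Our reference vector, supported on $\alpha^*$, is
$$
\bar\bb=\bb^*+{\bf J}^{-1}\X_{\alpha^*}^\top{\bm\xi}.
$$
Relative to $\bar\bb$, only the $r$ spurious effects can raise $Q$ appreciably, however large $s$ is.

\begin{lem}
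\label{lem:newton}
W.h.p., $\|\X^\top{\bm\xi}\|_\infty^2\le Cn\log p$, $n\|\bar\bb-\bb^*\|_\infty^2\le C\log p$, $n\|\bar\bb-\bb^*\|^2\le N$, and, for all $\alpha\in\Omega$ and all $\D$ supported on $\tilde\alpha$,
\begin{equation}
\label{eq:key}
Q(\bar\bb+\D)-Q(\bar\bb)\le Cr\log p+o(1)-\frac{c_1}{4}n\|\D\|^2.
\end{equation}
\end{lem}

The next lemma is needed only for the explicit constant in the penalty. Let $p_*=\max(p,s^2)$, so that $p\le p_*\le p^2$ for large $n$.

\begin{lem}
\label{lem:over}
Fix $\epsilon>0$. W.h.p., $\hat\ell_{\tilde\alpha}-\hat\ell_{\alpha^*}\le(1+\epsilon)r\log p_*$ for all SH $\alpha\in\Omega$.
\end{lem}

For the screening stage we add the requirement that $K$ diverges, at any rate.

\begin{thm}
\label{thm:screen}
(Sure screening). Let $|\alpha_0|\le\sqrt n$ and $K-|\alpha_0|\to\infty$. For both \textsf{ALRSIS} and \textsf{ASSIS}, w.h.p.\ $\mathcal A$ contains all active variables.
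\end{thm}

\begin{thm}
\label{thm:main}
(Consistency and oracle properties). Let $\mathcal A$ contain all active variables w.h.p., and let $\kappa\le\log p\log\log n$.
\begin{itemize}
\item[(i)] If $\kappa\ge(2+\epsilon)\log p_*$ for some $\epsilon>0$, then w.h.p.\ $\alpha^*$ is the unique global solution. This covers $\kappa=(4+\epsilon)\log p$ and $\kappa=\log p\log\log n$.
\item[(ii)] There is a constant $C_0$ such that, if $\kappa\ge C_0\log p$, then w.h.p.\ every local solution equals $\alpha^*$. This covers $\kappa=\log p\log\log n$.
\end{itemize}
In both cases the estimators $(\hat\bb,\hat\phi)$ equal the oracle MLEs $(\hat\bb_{\alpha^*},\hat\phi_{\alpha^*})$ w.h.p. On the coordinates of $\alpha^*$, ${\bm a}_n^\top{\bf J}^{1/2}(\hat\bb-\bb^*)\rightsquigarrow{\cal N}(0,\phi^*)$ for any nonrandom unit vectors ${\bm a}_n$.
\end{thm}

Theorems~\ref{thm:screen} and~\ref{thm:main}(ii) apply to the first round of the algorithm. The second round keeps the variables of the first output in $\mathcal A$, so Theorem~\ref{thm:main}(ii) applies again. Theorem~\ref{thm:main} uses $\delta_n$ only through~\eqref{eq:leaf}, so it also covers true interactions whose parents have zero coefficients.

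Logistic and Poisson models cannot satisfy (C2) on the whole parameter space. The first part of the next corollary is meant for them.

\begin{cor}
\label{cor:ext}
(a) If the $\theta_i^*$ are bounded and $K\log p=o(n)$, then Theorems~\ref{thm:screen} and~\ref{thm:main} need (C2) only on each fixed ball $\|\bb-\bb^*\|\le R$, with $c_1$ and $c_2$ depending on $R$.
(b) For a normal response with $\Phi=(0,\infty)$, Theorem~\ref{thm:main}(i) holds unchanged. Theorem~\ref{thm:main}(ii) holds if also $s\kappa=o(n)$, which is automatic for bounded $\theta_i^*$.
\end{cor}

Finally, no universal constant can replace $C_0$.

\begin{thm}
\label{thm:counter}
(Spurious local solutions). Let $\kappa=A\log p$ for a fixed $A>4$. There is a normal linear model satisfying (C1)--(C4), with known variance, $p=n^2$, $s=1$, and a fixed $K$, in which w.h.p.\ some SH model $\alpha\ne\alpha^*$ in $\Omega$ is improved by no move, even when all $p$ variables are available.
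\end{thm}

If both stages of the algorithm are initialized at this $\alpha$, the output is $\alpha$. Thus the assertion about any local solution fails for $\kappa=(4+\epsilon)\log p$. This $\alpha$ depends on the data, and we do not decide whether a search started from the empty model avoids such solutions at that penalty level.

\section{Conclusion}
\label{sec:conclusion}

Consistency and the oracle properties of \textsf{SHL0} follow from inequality~\eqref{eq:key}, with one union bound added for the explicit penalty constant. The two penalty levels of~\cite{shl0} are both valid for global solutions. Of the two, only $\log p\log\log n$, the level used in the numerical work of~\cite{shl0}, guarantees that every local solution is correct.

\appendix
\section{Proofs}

We use two standard facts. A ball or sphere of radius $R$ in $\mathbb{R}^k$ has an $\eta$-net with at most $(1+2R/\eta)^k$ points. The maximum of a linear form on the unit sphere is at most $(1-\eta)^{-1}$ times its maximum on an $\eta$-net of the sphere. We take $n$ large, so that $p\ge n$.

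\medskip\noindent
{\bf Proof of Lemma~\ref{lem:tail}.} For a normal response, $b''$ is constant. Otherwise the $\theta_i^*$ are bounded and $s=O(n^v)$. Writing ${\bm u}=\X_{\tilde\alpha}{\bm\gamma}$, we have by (C1)
$$
\|{\bm u}\|_\infty^2\le C\|{\bm\gamma}\|_1^2\le C(s+\log n)(N+\log p)/n\to0,
$$
and the first claim follows. For the second, take ${\bm u}=\sqrt{2\phi^*t}\,{\bm a}/\|{\bm a}\|_W$. The event is ${\bm u}^\top{\bm\xi}/\phi^*>2t$, and the first claim gives
$$
\log{\rm E}\exp({\bm u}^\top{\bm\xi}/\phi^*)=\frac1{\phi^*}\sum_i[b(\theta_i^*+u_i)-b(\theta_i^*)-b'(\theta_i^*)u_i]=[1+o(1)]t.
$$
Apply Markov's inequality. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:newton}.} The mean of $n\|\bar\bb-\bb^*\|^2$ is $n\phi^*{\rm tr}({\bf J}^{-1})\le C(s+1)=o(N)$, which gives the third bound. Let ${\bf H}=\X_{\alpha^*}{\bf J}^{-1}\X_{\alpha^*}^\top$ and ${\bm\Pi}={\bf I}-{\bf H}\W$. Then ${\bm\Pi}$ is the $\W$-orthogonal projection whose kernel is the column space of $\X_{\alpha^*}$. Apply Lemma~\ref{lem:tail} with $t=3\log p$ and both signs to the $O(p^2)$ columns of $\X$, ${\bm\Pi}\X$, $\X_{\alpha^*}{\bf J}^{-1}$, and ${\bf H}$. Their squared $W$-norms are at most $Cn$, $Cn$, $C/n$, and $\max_iH_{ii}\le C(s+1)/n$, respectively. W.h.p., we obtain the first two bounds and
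$$
\max_e|{\bm\xi}^\top{\bm\Pi}{\bm x}_e|^2\le Cn\log p,\qquad\|{\bf H}{\bm\xi}\|_\infty^2\le C(s+1)(\log p)/n.
$$
Since $\X\bar\bb={\bm\theta}^*+{\bf H}{\bm\xi}$, the residual at $\bar\bb$ is
$$
{\bm y}-b'(\X\bar\bb)={\bm\Pi}^\top{\bm\xi}-{\bm\rho},\qquad{\bm\rho}=b'({\bm\theta}^*+{\bf H}{\bm\xi})-b'({\bm\theta}^*)-\W{\bf H}{\bm\xi}.
$$
For a normal response, ${\bm\rho}={\bm 0}$. Otherwise Taylor's theorem gives $\|{\bm\rho}\|^2\le Cn\|{\bf H}{\bm\xi}\|_\infty^4\le Cn^{2v-1}\log^2p\to0$. As ${\bm\Pi}\X_{\alpha^*}={\bf 0}$, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:grad}
\nabla Q(\bar\bb)^\top\D={\bm\xi}^\top{\bm\Pi}\X\D-{\bm\rho}^\top\X\D\le[C\sqrt{r\log p}+o(1)]\sqrt n\|\D\|.
\end{equation}
The right side is at most $Cr\log p+o(1)+c_1n\|\D\|^2/4$, so~\eqref{eq:curv} gives~\eqref{eq:key}. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:over}.} Let $r\ge1$ and $t=(1+\epsilon/2)r\log p_*$. An SH model $\tilde\alpha$ arises from $\alpha^*$ by adding $k$ main effects and then $r-k$ interactions among at most $s+r$ variables. The number of such models is at most
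$$
\sum_k\binom pk\binom{(s+r)^2}{r-k}=\binom{p+(s+r)^2}{r}\le[3(p+2s^2+2r)]^r\le(Cp_*)^r.
$$
Hence, by a union bound over these models and over $r$, we may exclude for each model $\exp\{o(r\log p)\}$ events of probability at most $\exp\{-[1-o(1)]t\}$.

Let $(\hat\bb,\hat\phi)$ be the MLEs under $\tilde\alpha$. Since $Q(\hat\bb)\ge Q(\bar\bb)$, Lemma~\ref{lem:newton} and~\eqref{eq:curv} at $\hat\bb$ give
\begin{equation}
\label{eq:radius}
\begin{gathered}
n\|\hat\bb-\bar\bb\|^2\le Cr\log p,\\
0\le Q(\hat\bb)-Q(\bb^*)\le Cn\|\hat\bb-\bb^*\|^2\le C(r\log p+N).
\end{gathered}
\end{equation}
We also have the identity
\begin{equation}
\label{eq:phi}
\ell(\hat\bb;\phi)-\ell(\bb^*;\phi^*)=nF_n(\phi)+[Q(\hat\bb)-Q(\bb^*)]/\phi.
\end{equation}

{\it Case $r\log p\le N$.} At $\phi=\hat\phi$, the left side of~\eqref{eq:phi} is nonnegative and the last term is $o(n)$. Thus $\hat\phi\to\phi^*$ in probability by (C4), uniformly over these models. Let $M$ be the maximum of ${\bm a}^\top{\bm\xi}$ over the $W$-unit sphere of the $r$-dimensional column space of ${\bm\Pi}\X_{\tilde\alpha}$. Lemma~\ref{lem:tail}, applied on a $(1/\log n)$-net of size at most $(3\log n)^r$, lets us assume $M^2\le[2+o(1)]\phi^*t$. Put ${\bm u}=\X(\hat\bb-\bar\bb)$. Taylor's theorem at $\bar\bb$, with the identity in~\eqref{eq:grad}, the bounds~\eqref{eq:radius}, and the first claim of Lemma~\ref{lem:tail}, gives
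$$
Q(\hat\bb)-Q(\bar\bb)\le M\|{\bm u}\|_W-\tfrac12\|{\bm u}\|_W^2+o(r\log p)\le\tfrac12M^2+o(t).
$$
Therefore $\hat\ell_{\tilde\alpha}-\hat\ell_{\alpha^*}\le[Q(\hat\bb)-Q(\bar\bb)]/\hat\phi\le[1+o(1)]t$.

{\it Case $r\log p>N$.} Put $h=r\log p/\log n$, so that $h\ge\max(r,s+\log n)$. By~\eqref{eq:radius}, $\sqrt n(\hat\bb-\bb^*)$ lies in a nonrandom ball of radius $C\sqrt{h\log n}$ and dimension at most $2h$. Take a $\sqrt h$-net of this ball and a $(1/n)$-net of $\Phi$. They give at most $Cn(C\log n)^h=\exp\{o(r\log p)\}$ pairs $(\bb,\phi)$. A likelihood ratio has mean at most one, so each pair satisfies
$$
\Pr\{\ell(\bb;\phi)-\ell(\bb^*;\phi^*)>t\}\le\exp(-t),
$$
and we exclude these events. Rounding $\hat\phi$ to its net lowers $\ell$ by at most $Ch$ w.h.p., by (C4), \eqref{eq:radius}, and~\eqref{eq:phi}. Rounding $\hat\bb$ next lowers it by at most $Ch$, by~\eqref{eq:curv} and $\nabla_{\tilde\alpha}Q(\hat\bb)={\bm 0}$. Since $\hat\ell_{\alpha^*}\ge\ell(\bb^*;\phi^*)$, we get $\hat\ell_{\tilde\alpha}-\hat\ell_{\alpha^*}\le t+Ch=[1+o(1)]t$. \qed

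\medskip\noindent
{\bf Proof of Theorem~\ref{thm:screen}.} Let ${\bm\psi}$ minimize $\KL$ under $\alpha_0$. For $e\notin\alpha_0$, put $g_e=-\partial_e\KL({\bm\psi})$ and $\hat g_e=\partial_eQ(\hat\bb_{\alpha_0})$. By (C2), $nc_1\|\hat\bb_{\alpha_0}-{\bm\psi}\|\le\|\X_{\alpha_0}^\top{\bm\xi}\|$, so w.h.p.
$$
(\hat g_e-g_e)^2\le(|{\bm x}_e^\top{\bm\xi}|+nc_2\|\hat\bb_{\alpha_0}-{\bm\psi}\|)^2\le Cn^{3/2}\log p=o(n^{2-v}).
$$
Up to a factor common to all $e$, either statistic $T_e$ lies between $\hat g_e^2/c_2$ and $\hat g_e^2/c_1$. This follows from~\eqref{eq:gain} for the deviance and from (C2) for the score.

Let $j$ minimize $g_j^2$ among the active variables outside $\alpha_0$; if there is none, we are done. Let $B$ be a set of at most $K-|\alpha_0|$ effects outside $\alpha_0\cup\alpha^*$. The definition of $\delta_n$ and~\eqref{eq:gain} for $-\KL$ give
$$
cn^{1-v}\le\KL_{\alpha_0\cup B}-\KL_{\alpha_0\cup\{j\}}\le\frac{g_j^2}{2nc_1}-\sum_{e\in B}\frac{g_e^2}{2nc_2}.
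$$
Thus $g_j^2\ge cn^{2-v}$, and at most $2c_2^2/c_1^2$ effects outside $\alpha_0\cup\alpha^*$ have $g_e^2\ge c_1g_j^2/(2c_2)$. An inactive variable can tie with or outrank an active one only if it occurs in one of these effects. So every active variable outside $\alpha_0$ has rank at most $s+4c_2^2/c_1^2=o(n/\log n)$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:main}.} Work on the event that $\mathcal A$ contains the active variables and the conclusions of Lemmas~\ref{lem:newton} and~\ref{lem:over} hold. Let $\alpha$ be a global or local solution with MLEs $(\hat\bb,\hat\phi)$, and let $\D=\hat\bb-\bar\bb$. If $L(\alpha')\le L(\alpha)$ and $\bb$ is supported on $\alpha'$, then $\ell(\bb;\hat\phi)\le\hat\ell_{\alpha'}$ gives
\begin{equation}
\label{eq:compare}
Q(\bb)-Q(\hat\bb)\le\hat\phi\kappa(|\alpha'|-|\alpha|)/2.
\end{equation}

{\it Step 1: missing effects.} We claim that $Q(\bar\bb)-Q(\hat\bb)\le C\hat\phi\kappa m$. For a global solution, take $\alpha'=\alpha^*$ in~\eqref{eq:compare}. For a local solution, the move that adds $e\in\alpha^*\setminus\alpha$ adds at most three effects, so~\eqref{eq:gain} and~\eqref{eq:compare} give $[\partial_eQ(\hat\bb)]^2\le3nc_2\hat\phi\kappa$. The gradient vanishes on $\alpha$, and the upper bound in~\eqref{eq:gain} with $\alpha'=\tilde\alpha$ proves the claim. Combining it with~\eqref{eq:key},
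\begin{equation}
\label{eq:upper}
n\|\D\|^2\le C\hat\phi\kappa m+Cr\log p+o(1).
\end{equation}
Because $\alpha$ is SH, each missing effect is a missing leaf or a parent of one. So at least $m/3$ leaves are missing. Each has $\Delta_e^2=\bar\beta_e^2\ge cn^{-v}$, by~\eqref{eq:leaf} and Lemma~\ref{lem:newton}. Since $\hat\phi\kappa=o(n^{1-v})$, the first term on the right of~\eqref{eq:upper} is absorbed by the left side, and
\begin{equation}
\label{eq:master}
cn^{1-v}m\le n\|\D\|^2\le Cr\log p+o(1).
\end{equation}

{\it Step 2: spurious effects.} Suppose that $r\ge1$. In case (i), \eqref{eq:master} gives $m=o(r)$, so
$$
[1+\epsilon/2-o(1)]r\log p_*\le\kappa(r-m)/2\le\hat\ell_\alpha-\hat\ell_{\alpha^*}\le\hat\ell_{\tilde\alpha}-\hat\ell_{\alpha^*}.
$$
This contradicts Lemma~\ref{lem:over} with $\epsilon/4$.

In case (ii), for $e\in\alpha\setminus\alpha^*$ let $B_e$ consist of $e$ and its children in $\alpha$. Because $\alpha^*$ is SH, $B_e$ is disjoint from $\alpha^*$, so $\hat\bb=\D$ on $B_e$. Let $\bb$ be $\hat\bb$ with these coordinates set to zero. Then~\eqref{eq:compare} and~\eqref{eq:curv} give $\hat\phi\kappa\le c_2n\|\D_{B_e}\|^2$. An effect lies in at most three of the sets $B_e$. Summing over $e$ and using~\eqref{eq:master},
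$$
\hat\phi\kappa r\le3c_2n\|\D\|^2\le Cr\log p.
$$
As $\hat\phi\ge c$, this is impossible for large $C_0$.

{\it Step 3: oracle properties.} Hence $r=0$, and~\eqref{eq:master} gives both $m=0$ and $\sqrt n\|\hat\bb-\bar\bb\|=o(1)$. So $\alpha=\alpha^*$. Finally, ${\bm a}_n^\top{\bf J}^{1/2}(\bar\bb-\bb^*)=\sum_id_i\xi_i$ with $\sum_iw_id_i^2=1$ and $\max_id_i^2\le C(s+1)/n\to0$. The third absolute moments of the $\xi_i$ are bounded, so Lyapunov's central limit theorem applies. \qed

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:ext}.} (a) Here $\|\bb^*\|=O(1)$, so~\eqref{eq:leaf}, Lemma~\ref{lem:tail}, and the three norm bounds of Lemma~\ref{lem:newton} are unaffected. Let $\D$ be supported on $\tilde\alpha$. Convexity gives $\KL(\bb^*+\D)\ge cn\|\D\|$ for $\|\D\|\ge1$, while w.h.p.
$$
|Q(\bb^*+\D)-Q(\bb^*)+\KL(\bb^*+\D)|=|{\bm\xi}^\top\X\D|\le C\sqrt{nK\log p}\,\|\D\|=o(n)\|\D\|.
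$$
Every model contains $\bb={\bm 0}$, and $\KL({\bm 0})=O(n)$. So all MLEs and all minimizers of $\KL$ exist and lie, with $\bar\bb$, within a fixed distance $R_0$ of $\bb^*$. The proofs use~\eqref{eq:curv} only between these points, their roundings, their truncations outside $\alpha^*$, and the gradient steps behind~\eqref{eq:gain}. Such a step has length $\|\nabla_{\alpha'}Q(\bb)\|/(nc_2)\le\|\bb-\hat\bb_{\alpha'}\|\le2R_0$, and likewise for $\KL$. Hence $R=3R_0$ suffices.

(b) First, (C2) forces $K\log p=O(n)$. Indeed, for $k=\lfloor K/2\rfloor$ there are at least $(p/4k)^{k/2}$ subsets of $\{1,\dots,p\}$ of size $k$ with pairwise intersections smaller than $k/2$~\cite[Lemma 10.12]{foucart}. The corresponding sums of columns are $\sqrt{c_1nk}$-separated in a ball of radius $\sqrt{c_2nk}$ in $\mathbb{R}^n$, so there are at most $C^n$ of them. Also $\log(p/4k)\ge c\log p$ by (C1).

Thus $|\Omega|\le\exp(Cn)$. Each $n\hat\phi_{\tilde\alpha}/\phi^*$ is $\chi_\nu^2$ with $\nu\ge n/2$, and $\Pr(\chi_\nu^2\le\eta\nu)\le(3\eta)^{\nu/2}$. Taking $\eta$ small shows that w.h.p.\ $c\le\hat\phi_{\tilde\alpha}\le\|{\bm\xi}\|^2/n\le2\phi^*$ for all $\alpha\in\Omega$. So Lemma~\ref{lem:over} holds, and $\hat\phi_\alpha\ge\hat\phi_{\tilde\alpha}\ge c$.

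It remains to check $\hat\phi\kappa=o(n^{1-v})$ in Step 1. A global solution has $n\log(\hat\phi/\hat\phi_{\alpha^*})\le s\kappa=O(n\log\log n)$, so $\hat\phi\le(\log n)^C$. For a local solution, $\hat\phi=\|{\bm\Pi}{\bm\xi}-\X\D\|^2/n\le C(1+\|\D\|^2)\le C(1+\hat\phi s\kappa/n)$ by~\eqref{eq:upper}, so $\hat\phi\le C$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:counter}.} Fix an integer $q$ with $2q-2>A$, and let $K=q+4$. Choose ${\bm h}_1,\dots,{\bm h}_q,{\bm u}_1,\dots,{\bm u}_p\in\{-1,1\}^n$ such that the entries of every product of one to four distinct vectors average to $o(1)$, uniformly. Random signs have this property by Hoeffding's inequality. Split $\{2,\dots,p\}$ into $q$ nearly equal groups. With ${\bm h}_{q+1}={\bm h}_1$ and a small fixed $\eta>0$, put
$$
{\bm x}_1={\bm u}_1,\qquad{\bm x}_j={\bm h}_g-{\bm h}_{g+1}+\eta{\bm u}_j\quad(j\mbox{ in group }g),
$$
and let ${\bm y}={\bm x}_1+{\bm\xi}$ with ${\bm\xi}\sim{\cal N}({\bm 0},{\bf I})$. The columns of $\X$ are combinations of asymptotically orthonormal products of the sign vectors. Each effect contains a product, ${\bm u}_j$ or ${\bm u}_j\circ{\bm u}_k$, that occurs in no other column. As $K$ is fixed, (C2) holds and $\delta_n\to1/2$. The other conditions are immediate. Standardizing the ${\bm x}_j$ preserves the conditions and changes the fit of no SH model.

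The variables $Z_j={\bm u}_j^\top{\bm\xi}/\sqrt n$ are standard normal with correlations $o(1)$. By Slepian's comparison with equicorrelated variables, their maximum over group $g$, attained at $j_g$, is at least $[1-o_p(1)]\sqrt{2\log p}$. Let $\alpha=\{1,j_1,\dots,j_q\}$. For a model $\alpha'$ containing $1$, the quantity $G(\alpha')=2(\hat\ell_{\alpha'}-\hat\ell_{\alpha^*})$ is the squared norm of the projection of ${\bm\xi}$ on the span of $\X_{\alpha'}$, minus a $\chi_2^2$ variable common to all $\alpha'$. The span of $\X_\alpha$ contains $\sum_g{\bm u}_{j_g}$, so w.h.p.\ $G(\alpha)\ge(2q-1)\log p$. The following statements also hold w.h.p.

A move adding $k\le3$ effects leads to $G\le(2q+2k+1)\log p$, by Lemma~\ref{lem:over}. It gains at most $(2k+2)\log p<k\kappa$.

After $j_g$ is deleted, the remaining $q-1$ differences ${\bm h}_{g'}-{\bm h}_{g'+1}$ are linearly independent. The normalized Gram matrix then has eigenvalues bounded below independently of $\eta$. As $\max_{j>1}|{\bm x}_j^\top{\bm\xi}|/\sqrt n\le2\eta\sqrt{\log p}+O_p(1)$, we get $G\le\log p$ for small $\eta$. This move loses at least $(2q-2)\log p>\kappa$.

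Deleting variable $1$ lowers $2\hat\ell$ by $[1+o_p(1)]n$. So no move increases $L$. \qed

\begin{thebibliography}{99}
\bibitem{barron}
Barron, A.R., and Cover, T.M. (1991). Minimum complexity density estimation. {\it IEEE Transactions on Information Theory}, {\bf 37}, 1034--1054.
\bibitem{chen}
Chen, J., and Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. {\it Statistica Sinica}, {\bf 22}, 555--574.
\bibitem{chipman}
Chipman, H. (1996). Bayesian variable selection with related predictors. {\it Canadian Journal of Statistics}, {\bf 24}, 17--36.
\bibitem{fansong}
Fan, J., and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. {\it Annals of Statistics}, {\bf 38}, 3567--3604.
\bibitem{fantang}
Fan, Y., and Tang, C.Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. {\it Journal of the Royal Statistical Society Series B}, {\bf 75}, 531--552.
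\bibitem{foucart}
Foucart, S., and Rauhut, H. (2013). {\it A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, New York.
\bibitem{foygel}
Foygel, R., and Drton, M. (2011). Bayesian model choice and information criteria in sparse generalized linear models. arXiv:1112.5635.
\bibitem{jalali}
Jalali, A., Johnson, C., and Ravikumar, P. (2011). On learning discrete graphical models using greedy methods. arXiv:1107.3258.
\bibitem{liu}
Liu, J., Fujimaki, R., and Ye, J. (2014). Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. {\it International Conference on Machine Learning}. arXiv:1401.0086.
\bibitem{vaart}
van der Vaart, A.W. (1998). {\it Asymptotic Statistics}, Cambridge University Press, Cambridge.
\bibitem{zhangzhang}
Zhang, C.-H., and Zhang, Tong (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. {\it Statistical Science}, {\bf 27}, 576--593.
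\bibitem{foba}
Zhang, Tong (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. {\it IEEE Transactions on Information Theory}, {\bf 57}, 4689--4708.
\bibitem{shl0}
Zhang, Tonglin (2024). Selection of ultrahigh-dimensional interactions using $L_0$ penalty. arXiv:2412.03918.
\end{thebibliography}
\end{document}
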